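# Finite Termination of Successive Approximations with Constant Work per Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erickson showed that a finite branching Markov decision chain with $S$ states has a stationary optimal halting policy exactly when successive approximations, started from the value of a stationary halting policy, reaches a fixed point within $S$ iterations. We prove that this remains true when, after one initial evaluation, each action updates at most four terms of its return per iteration, chosen in first-in-first-out order. For a chain with $n$ state-action pairs, an optimal halting policy can therefore be found, or shown not to exist, in $O(nS)$ exact arithmetic operations. For dense transition rates this improves the earlier bound of $O(nS^2)$ and is optimal in the worst case. As an application, a gainfree Leontief substitution program with $S$ equations and $n$ variables is solved, with certificates, in $O(nS)$ operations.

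## 1. Introduction

We study branching Markov decision chains in discrete time with $S$ states, $n$ state-action pairs and $m\le nS$ nonzero transition rates. Under a *halting* policy the expected population vanishes after finitely many periods. Under a *stopping* policy it tends to zero. A policy is *optimal halting* (resp., *optimal stopping*) if it has the largest expected total income from every state among policies of that kind. Rewards are real or minus infinity, except in statements about stopping policies, where they are real.

Erickson [5, Theorem 4.2] characterized the existence of a stationary optimal halting policy. Start successive approximations from the value of a stationary halting policy. Then an optimal one exists if and only if some iterate is a fixed point, and in that case the $S$-th iterate is one. Each iteration reads every transition rate. The test thus takes $O(S(n+m))$ operations, which is $O(S^3z)$ for dense rates and $z=n/S$ actions per state. The Gauss-Seidel version in [5] has the same worst-case bound.

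This paper addresses two questions. How much of each iteration is needed for termination within $S$ steps? How many operations does it take to decide whether an optimal halting policy exists?

The same questions arise in linear programming. Jeroslow, Martin, Rardin and Wang [8] use successive approximations to solve gainfree Leontief substitution programs with $S$ equations and $n$ variables in $O(nS^2)$ operations. Chandrasekaran and Subramani [3] obtain the same bound for Horn constraint systems with $S$ variables and $n$ inequalities; see [11] for another approach. Kimura and Makino [9] also produce certificates of infeasibility, in $O(nS^3)$ operations.

Section 3 introduces the method. Each action keeps a queue of the successors whose values have changed since it last read them, and reads at most $b$ of them per iteration. We show that this rule, with budget $4b$, reaches the optimal halting value at every state no later than any schedule with budget $b$. That includes schedules chosen with knowledge of the solution.

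Section 4 contains the main result, Theorem 4.2. Erickson's characterization holds for every budget $b\ge1$, and the bound of $S$ iterations holds for every $b\geq4$. His theorem is the case $b\ge4S$. Taking $b=4$ lowers the running time to $O(nS)=O(S^2z)$, and an example shows that this order is optimal for dense chains with $z\ge2$ actions per state. We then treat the Gauss-Seidel version, and reduce all three linear programming bounds above to $O(nS)$.

Several ingredients are known. Iteration with outdated values goes back to Bertsekas [2]. Updating one term of a return from a stored copy is the *small backup* of van Seijen and Sutton [10], who evaluate it experimentally. The contribution here is the proof that a constant number of such updates per action preserves exact termination in $S$ iterations. Varonka and Watanabe [12] study a different question, the decidability of finite termination from other initial vectors.

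The saving over [5] is a factor of order $1+m/n$, so nothing is gained when actions have boundedly many successors. In particular, we do not improve on the recent algorithms for shortest paths with real lengths [6, 7], where each action has at most one successor, with rate one.

## 2. Preliminaries

The model is that of [5]. Each state $s\in\{1,\dots,S\}$ has a finite nonempty set $A_s$ of actions, and these sets are taken to be disjoint. An action $a$ has a reward $r_a\in[-\infty,\infty)$ and real transition rates $p_{at}\ge0$. Its *successors* form the set $U_a=\{t:p_{at}>0\}$. Thus $n=\sum_s|A_s|$ and $m=\sum_a|U_a|$. Put $V=[-\infty,\infty)^S$ and $0\cdot(-\infty)=0$. The *return* of $a$ at $x\in V$ is
$$q_a(x)=r_a+\sum_{t\in U_a}p_{at}x_t .$$

A *decision* $\delta$ picks an action $\delta^s\in A_s$ in each state. Let $r_\delta$ and $P_\delta$ be its reward vector and rate matrix, and put $R_\delta v=r_\delta+P_\delta v$. The *optimal return operator* is $\mathcal Rv=\max_\delta R_\delta v$.

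For a *policy* $\pi=(\pi_1,\pi_2,\dots)$, which is a sequence of decisions, write $P_\pi^N=P_{\pi_1}\cdots P_{\pi_N}$ and $v_\pi^N=R_{\pi_1}\cdots R_{\pi_N}0$. Then
$$R_{\pi_1}\cdots R_{\pi_N}v=v_\pi^N+P_\pi^Nv\qquad(v\in V).\tag{1}$$
The *value* of $\pi$ is $v_\pi=\limsup_N v^N_\pi$. The policy is halting if $P_\pi^N=0$ for some $N$, and stopping if $P_\pi^N\to0$. The *optimal halting value* $v^*$ is the componentwise supremum of the values of halting policies. Its components may be infinite.

We identify a decision $\delta$ with the stationary policy that always uses it. Its graph $G_\delta$ has an arc from $s$ to each successor of $\delta^s$. The decision is halting exactly when $G_\delta$ has no circuit. In that case the *height* of $s$ is the largest number of nodes on a path starting at $s$, and $h_\delta$ denotes the largest height. Also $v_\delta=R_\delta v_\delta$, and by (1),
$$v\le R_\delta v\quad\text{implies}\quad v\le v_\delta\qquad(\delta\text{ halting}).\tag{2}$$

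If there is a halting policy, there is a halting decision [5, Theorem 3.3]. The following standard facts are essentially in [5].

**Lemma 2.1. (The Optimal Halting Value)** *Let $\gamma$ be a halting decision.*

(a) *$\mathcal R^kv_\gamma$ is nondecreasing in $k$ and converges to $v^*$.*

(b) *If $v\in V$ and $\mathcal Rv\le v$, then $v\ge v^*$. If $v$ is also finite, then $v\ge v_\pi$ for every stopping $\pi$.*

(c) *If $a\in A_s$, $x\in V$ and $x\le v^*$, then $q_a(x)\le v_s^*$. If moreover $q_a(x)=v^*_s>-\infty$, then $x_t=v_t^*>-\infty$ for all $t\in U_a$.*

(d) *If $v^*\in V$, then $\mathcal Rv^*=v^*$.*

**Proof.** Put $u^k=\mathcal R^kv_\gamma$.

(a) The sequence is nondecreasing because $\mathcal Rv_\gamma\ge R_\gamma v_\gamma=v_\gamma$. Each $u^k$ is the value of a halting policy that uses $\gamma$ after $k$ periods, so $u^k\le v^*$. If $P_\pi^N=0$, then (1) gives $v_\pi\le u^N$.

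(b) By (1), $v\ge v_\pi^N+P^N_\pi v$ for all $\pi$ and $N$. Let $N\to\infty$.

(c) We may assume $q_a(x)>-\infty$, so that $r_a$ and the $x_t$, $t\in U_a$, are finite. Letting $k\to\infty$ in $q_a(u^k)\le u_s^{k+1}$ gives
$$q_a(x)\le r_a+\sum_{t\in U_a}p_{at}v_t^*\le v_s^* .$$
The first inequality is strict if $x_t<v_t^*$ for some $t\in U_a$.

(d) Part (c) gives $\mathcal Rv^*\le v^*$, and $\mathcal Rv^*\ge u^{k+1}$ for all $k$. Q.E.D.

## 3. Schedules of Partial Updates

Fix a halting decision $\gamma$. Let each action $a$ keep its own copy $x_{at}$ of the value of each successor $t$. Initially $v^0=v_\gamma$ and $x^0_{at}=v_t^0$. In iteration $k\ge1$, each action *refreshes* some of its successors. It sets $x^k_{at}=v_t^{k-1}$ for those, and $x_{at}^k=x_{at}^{k-1}$ for the rest. Then
$$v_s^k=\max_{a\in A_s}q_a(x_a^k).$$
A *schedule* specifies which successors are refreshed. It has *budget* $b$ if no action refreshes more than $b$ successors in one iteration.

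State $s$ *changes* in iteration $k$ if $v^k_s\ne v_s^{k-1}$. We record the actions responsible for the changes. Put $\delta_0=\gamma$. Let $\delta_k^s$ be an action attaining the maximum above if $s$ changes in iteration $k$, and let $\delta_k^s=\delta_{k-1}^s$ otherwise.

**Lemma 3.1.** *Under every schedule, $v^k$ and $x_a^k$ are nondecreasing in $k$. Moreover $x^{k+1}_{at}\le v^{k}_t\le v^*_t$ and $v^k\le R_{\delta_k}v^k$.*

**Proof.** We have $v^1=\mathcal Rv^0\ge v^0$. Suppose $v^0\le\dots\le v^k$. Each copy $x_{at}^k$ equals $v_t^j$ for some $j<k$. Hence $x_{at}^k\le x_{at}^{k+1}\le v_t^k$, and so $v^k\le v^{k+1}$. The bound $v^k\le v^*$ follows by induction from Lemma 2.1(c). Finally, $v^k_s$ is the return of $\delta^s_k$ at the copies it held when $s$ last changed, or at $v^0$ if $s$ has not changed. In both cases the argument of the return is at most $v^k$. Q.E.D.

**The queue rule with budget $b$.** Each action has a queue, initially empty. Iteration $k$ has three steps.

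1. Each queue is *served*. Its first $b$ entries, or all of them if there are fewer, are removed and refreshed.
2. The vector $v^k$ is computed.
3. Each state $t$ that changed is appended to the queue of every action $a$ with $t\in U_a$, unless it is already there. Simultaneous arrivals are ordered arbitrarily.

A copy can be out of date only while its state is in the queue. So *if a service empties the queue of $a$, all copies held by $a$ are then current.* For $b\ge S$ every service does so, and $v^k=\mathcal R^kv_\gamma$.

For small $b$, a queue may be long, and a refresh is wasted if the state later changes again. The next lemma shows that a constant factor in the budget pays for this waste. Call the time between services $k$ and $k+1$ *interval* $k$, and the time before the first service interval $0$.

**Lemma 3.2. (Emptying a Queue)** *Suppose a first-in-first-out queue is initially empty, never holds an item twice, and is served with budget $b$. Let $J\ge1$. Suppose that, for each $0\le k<J$, at most $b(J-k)/4$ distinct items are appended during intervals $k,\dots,J-1$. Then service $J$ empties the queue.*

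**Proof.** Let $L_k$ be the length of the queue just before service $k$, and put $L_0=0$. Call $k\in\{0,\dots,J\}$ *good* if
$$L_k\le b(J-k+1)/2 .$$
Clearly $0$ is good. Let $k<J$ be good, and put $d=J-k$ and $j=\lfloor d/2\rfloor+1$. Then $1\le j\le d$ and $L_k\le b(d+1)/2\le bj$.

The $L_k$ entries present before service $k$ are therefore all removed by services $k,\dots,k+j-1$. Every entry present just before service $k+j$ was thus appended in one of the intervals $k,\dots,k+j-1$. Hence
$$L_{k+j}\le \frac{bd}{4}\le\frac b2\left\lceil \frac d2\right\rceil=\frac b2\,\bigl(J-(k+j)+1\bigr),$$
so $k+j$ is good. Repeating this step shows that $J$ is good, that is, $L_J\le b/2$. Q.E.D.

The *settling time* of $s$ under a schedule is the least $k$ with $v_s^k=v_s^*$, or infinity if there is none. By Lemma 3.1, a state does not change after it settles.

**Theorem 3.3. (Comparison With an Arbitrary Schedule)** *Let $\tau_s$ be the settling times under any schedule with budget $b$. Let $\sigma_s$ be those under the queue rule with budget at least $4b$, started from the same $v_\gamma$. Then $\sigma_s\le\tau_s$ for every $s$.*

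**Proof.** We may assume that $J=\tau_s$ is finite, and use induction on $J$. The case $J=0$ is clear, so let $J\ge1$. Then $v_s^*>v_s^0$, so $v^*_s>-\infty$.

Under the given schedule, some $a\in A_s$ has $q_a(x_a^J)=v_s^*$. By Lemma 2.1(c), $x_{at}^J=v_t^*$ for every $t\in U_a$. Hence $\tau_t<J$. If $\tau_t\ge k\ge1$, then $x^k_{at}<v_t^*$, so $a$ refreshed $t$ in one of the iterations $k+1,\dots,J$. At most $b(J-k)$ successors of $a$ therefore have $\tau_t\ge k$.

Now consider the queue rule. By induction, $\sigma_t\le\tau_t<J$ for all $t\in U_a$. A state appended in interval $k$ or later has $\sigma_t\ge\max(k,1)$. So Lemma 3.2 applies to the queue of $a$. After service $J$, the copies held by $a$ are current and equal $v^*$ on $U_a$. Its return is then $v_s^*$, whence $\sigma_s\le J$. Q.E.D.

## 4. Halting Optimality and Finite Termination of the Queue Rule

For a halting decision $\delta$, let $w_i\ge1$ be the number of states of height $i$, for $1\le i\le h_\delta$. Define
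$$N_b(\delta)=1+\sum_{i=1}^{h_\delta-1}\left\lceil\frac{4w_i}{b}\right\rceil ,$$
and let $N_b$ be the maximum of $N_b(\delta)$ over all halting $\delta$. Since $\sum_iw_i=S$,
$$N_b(\delta)\le h_\delta+\frac{4S}{b},\qquad N_b(\delta)\le S\ \text{ if } b\ge4,\qquad N_b(\delta)=h_\delta\ \text{ if }b\ge4S.\tag{3}$$

**Lemma 4.1.** *Let $v^k$ be the iterates of the queue rule with budget $b$. Let $\delta$ be a halting decision and $N=N_b(\delta)$. If $v^N\le v_\delta$, then $v^N=v_\delta$.*

**Proof.** Put $T_i=1+\sum_{l<i}\lceil4w_l/b\rceil$, so that $1=T_1<\dots<T_{h_\delta}=N$. We show by induction on $i$ that $v_s^{T_i}=v_{\delta s}$ for each state $s$ of height $i$. Since the iterates are nondecreasing and $v^N\le v_\delta$, such a state then does not change in iterations $T_i+1,\dots,N$.

Let $a=\delta^s$ and $J=T_i$. All successors of $a$ have height less than $i$. Given $0\le k<J$, let $l$ be the least index with $T_l\ge k$. By the induction hypothesis, a successor appended in intervals $k,\dots,J-1$ has height at least $l$. The number of such successors is at most
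$$w_l+\dots+w_{i-1}\le\frac b4(T_i-T_l)\le\frac b4(J-k).$$
By Lemma 3.2, the copies held by $a$ are current after service $J$. By the induction hypothesis, they equal $v_\delta$ on $U_a$. Hence $v_s^J\ge q_a(v_\delta)=v_{\delta s}$. The reverse inequality holds because $v^J\le v^N\le v_\delta$. Q.E.D.

**Theorem 4.2. (Finite Termination With a Fixed Budget)** *Let $\gamma$ be a halting decision and $b\ge1$ an integer. Let $v^k$ be the iterates of the queue rule with budget $b$, started from $v_\gamma$. The following are equivalent.*

(a) *Some stationary policy is optimal halting.*

(b) *$v^k=v^*$ for every $k\ge N_b$ (resp., for some $k\ge0$).*

(c) *$\mathcal Rv^k=v^k$ for every $k\ge N_b$ (resp., for some $k\ge0$).*

*Here $N_b\le S$ whenever $b\ge4$. If $\delta$ is a stationary optimal halting policy, then $v^k=v^*$ already for $k\ge N_b(\delta)$. Whenever $v^k$ is a fixed point of $\mathcal R$, the decision $\delta_k$ is optimal halting.*

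*If all rewards are real, these statements remain true with "halting and optimal stopping" in place of "optimal halting" and the optimal stopping value in place of $v^*$.*

**Proof.** (a) $\Rightarrow$ (b). Let $\delta$ be optimal halting. By Lemma 3.1, $v^k\le v^*=v_\delta$ for all $k$. Lemma 4.1 then gives $v^k=v^*$ for all $k\ge N_b(\delta)$.

(b) $\Rightarrow$ (c). If $v^k=v^*$, then $v^*\in V$, and Lemma 2.1(d) applies.

(c) $\Rightarrow$ (a). Let $v^k$ be a fixed point. Lemmas 2.1(b) and 3.1 give $v^k=v^*$. So the settling time $\sigma_s$ is the last iteration in which $s$ changed, or $0$ if it never did.

Let $a=\delta_k^s$ and suppose $v^*_s>-\infty$. If $\sigma_s\ge1$, then $v_s^*=q_a(x)$ for some $x\le v^{\sigma_s-1}$. If $\sigma_s=0$, then $a=\gamma^s$ and $v_s^*=q_a(v^0)$. By Lemma 2.1(c), every $t\in U_a$ has $v_t^*>-\infty$. Moreover $\sigma_t<\sigma_s$ in the first case, and $\sigma_t=0$ in the second.

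Consequently a circuit of $G_{\delta_k}$ that meets a state with finite $v^*$ contains only states with $\sigma_s=0$. The same is true of any other circuit, since $v^*_s=-\infty$ implies $\sigma_s=0$. But $\delta_k$ agrees with $\gamma$ on these states, and $G_\gamma$ has no circuit. Hence $\delta_k$ is halting. By Lemma 3.1 and (2), $v^*=v^k\le v_{\delta_k}$, so $\delta_k$ is optimal halting.

Finally, let the rewards be real, so that all iterates are finite. If (c) holds, Lemma 2.1(b) shows that $v^*$ is the optimal stopping value and that $\delta_k$ attains it. Conversely, a halting policy that is optimal stopping is optimal halting. Also, an iterate equal to the optimal stopping value equals $v^*$, since $v^*$ lies between the two. Q.E.D.

**Remark 1.** For $b\ge4S$, the iterates are $\mathcal R^kv_\gamma$ and $N_b=\max_\delta h_\delta$, the maximum being over halting decisions. This case is [5, Theorem 4.2].

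**Remark 2.** The word "stationary" may be dropped from (a). Indeed, if $\pi$ is optimal halting and $P_\pi^N=0$, then $\mathcal R^Nv_\gamma=v^*$ by (1). So (b) holds with $b=S$.

**Algorithm.** Find a halting decision $\gamma$, and stop if there is none. Run the queue rule with budget $4$ for $S$ iterations. If $\mathcal Rv^S=v^S$, return $\delta_S$ and $v^S$. Otherwise report that no optimal halting policy exists.

**Theorem 4.3. (Running Time)** *The algorithm is correct, and can be carried out with $O(nS)$ exact arithmetic operations, comparisons and list operations, using $O(n+m)$ storage.*

**Proof.** Correctness follows from Theorem 4.2 and Remark 2.

To find $\gamma$, use the counting technique of Dowling and Gallier [4]. Initially no state is marked, and each action counts its unmarked successors. When the count of some $a\in A_s$ is zero and $s$ is unmarked, mark $s$ and set $\gamma^s=a$. If all states become marked, then $\gamma$ is halting, and $v_\gamma$ is computed in the order of marking. Otherwise every action at an unmarked state has an unmarked successor, so no policy is halting. This step costs $O(n+m)$.

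For each action with finite reward, store the sum of the finite terms of $q_a(x_a)$ and the number of terms equal to $-\infty$. Initializing these and computing $v^1$ costs $O(n+m)$. A refresh updates both in constant time.

Keep a list of the nonempty queues, and serve only those. Returns never decrease. So for $k\ge2$, the value $v_s^k$ is the maximum of $v_s^{k-1}$ and the returns of the actions at $s$ just served. Only the states of these actions need to be visited.

For each state $t$, keep a list of the actions $a$ with $t\in U_a$ whose queues do not contain $t$. When $t$ changes, empty this list and append $t$ to the corresponding queues. An action enters the list once initially and once each time it refreshes $t$, which pays for its removal.

The total cost, including the final test, is therefore
$$O(n+m+\rho),\tag{4}$$
where $\rho$ is the number of refreshes. Here $m\le nS$ and $\rho\le4nS$. Q.E.D.

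**Remark 3.** Suppose the finite data are rational, with common denominator $D$ and absolute values at most $C\ge1$. Every number computed arises from at most $2S+1$ nested returns, and so has $O(S\log(2CDS))$ bits. Thus the algorithm is strongly polynomial.

**Remark 4.** Suppose it is known that $h_\delta\le H\le S$ for some stationary optimal halting policy $\delta$. By (3), budget $4\lceil S/H\rceil$ and $2H$ iterations suffice. By (4), the cost is $O\bigl(n+\sum_a\min\{S,H|U_a|\}\bigr)$.

**Example. The Order $S^2z$ Cannot Be Improved for Dense Chains.** Let $S,z\ge2$ and $K=\lfloor S/2\rfloor$. Give each state $s\le K$ a set of $z$ actions with reward $1$ and no successors. Give each state $s>K$ one such action and $z-1$ others. Each of the others has reward $1/4$, rate $1/2$ to $s$ itself, and rate $1/(4K)$ to each of the states $1,\dots,K$.

Every halting decision has value $\mathbf 1$, the vector of ones, and $\mathcal R\mathbf 1=\mathbf 1$. So an optimal halting policy exists. Now double any one of the $(z-1)K(S-K)$ rates into the states $1,\dots,K$. The rates of each action still sum to at most one. Every halting decision still has value $\mathbf 1$, but $\mathcal R\mathbf 1\ne\mathbf 1$. By Theorem 4.2, there is no longer an optimal halting policy.

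On the original chain, a correct deterministic algorithm must therefore read all of these rates. A randomized algorithm with error probability at most $1/3$ must read each with probability at least $1/3$. In both cases $\Omega(S^2z)$ operations are needed.

### The Gauss-Seidel Queue Rule

In this version, each iteration treats the states one at a time in the order $1,\dots,S$. When $s$ is treated, the queues of its actions are served using the current values, and $v_s$ is recomputed. If $s$ changes, it is appended to the relevant queues at once. For $b\ge S$ this is the Gauss-Seidel method of [5].

Following [5], call an arc $(s,t)$ an *upturn* if $s\le t$. For halting $\delta$, let $g_{\delta s}$ be one plus the largest number of upturns on a path of $G_\delta$ starting at $s$. Put $g_\delta=\max_sg_{\delta s}$.

**Theorem 4.4.** *Theorem 4.2 holds for the Gauss-Seidel queue rule. If $b\ge4$, $\beta=\lfloor b/4\rfloor$, and $\delta$ is a stationary optimal halting policy, then also*
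$$v^k=v^*\quad\text{for all }k\ge g_\delta+\lfloor(S-1)/\beta\rfloor .$$

**Proof.** Number the single-state updates consecutively. The first update of $s$ yields at least $q_{\gamma^s}(v^0)=v^0_s$. With this observation, the proofs of Lemma 3.1 and of (c) $\Rightarrow$ (a) apply with updates in place of iterations.

For the queue of an action at $s$, a change of $t$ in iteration $j$ falls in interval $j-1$ if $t<s$, and in interval $j$ otherwise. The proof of Lemma 4.1 needs only that this interval is at most $j$. Hence Theorem 4.2 carries over.

For the additional bound, list the states so that each comes after its successors in $G_\delta$. Cut the list into consecutive blocks of $\beta$ states, the last possibly smaller. Number the blocks from $0$, and let $\kappa(s)$ be the number of the block containing $s$. We show by induction along the list that $s$ settles by iteration $J=g_{\delta s}+\kappa(s)$.

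Let $t$ be a successor of $\delta^s$. If $t<s$, then $g_{\delta t}\le g_{\delta s}$, and otherwise $g_{\delta t}\le g_{\delta s}-1$. In either case the induction hypothesis shows that $t$ does not change after interval
$$g_{\delta s}-1+\kappa(t)\le J-1 .$$
So if $t$ is appended in interval $k$ or later, then $\kappa(s)-(J-k)<\kappa(t)\le\kappa(s)$. There are at most $\beta(J-k)\le b(J-k)/4$ such states. By Lemma 3.2, the copies held by $\delta^s$ equal $v^*=v_\delta$ after service $J$. Hence $s$ has settled by iteration $J$. Q.E.D.

For $b\ge4S$ the additional bound is $g_\delta$, which recovers [5, Theorem 4.4].

### Gainfree Leontief Substitution Systems

Let $B$ be a real $S\times n$ matrix with at most one positive entry in each column, scaled to equal one. If column $a$ has its positive entry in row $s$, call $s$ its *head* and write the column as $e_s-p_a$, where $e_s$ is a unit vector. Write a column without a head as $-p_a$. In both cases $p_a\ge0$.

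The matrix is *gainfree* [8] if
$$\prod_{i=1}^l p_{a_is_{i+1}}\ge1$$
whenever $s_1,\dots,s_l$ are distinct rows, $s_{l+1}=s_1$, each $a_i$ has head $s_i$, and all the factors are positive. This is the circuit condition on rates in [5, Theorem 4.5]. It holds whenever $B$ is integral.

Given real vectors $c\ge0$ and $r$, consider the systems
$$\text{(P)}\quad By=c,\ \ y\ge0,\qquad\qquad\text{(D)}\quad B^{\mathsf T}x\ge r .$$
System (D) is a Horn system. A *certificate* that (P) has no solution is a vector $x$ with $B^{\mathsf T}x\ge0$ and $c\cdot x<0$. A certificate for (D) is a vector $y\ge0$ with $By=0$ and $r\cdot y>0$.

**Theorem 4.5.** *If $B$ is gainfree, then $O(nS)$ operations suffice to find a solution or a certificate for each of* (P) *and* (D). *If both are solvable, the solutions found satisfy $r\cdot y=c\cdot x$. They therefore maximize $r\cdot y$ over* (P) *and minimize $c\cdot x$ over* (D).

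The symbolic constant below, and the cancellation of coefficient vectors around a circuit, follow Kimura and Makino [9].

**Proof.** Regard the rows as states and the columns with heads as actions. For each $s$, adjoin to $B$ an *artificial* column $e_s$ with reward $-M$, and let $\gamma$ choose these columns. Treat $M$ as a symbol. All values are then affine in $M$, and we compare them as $M\to\infty$. Only finitely many comparisons are made, so the run agrees with the numerical run for all large $M$.

Perform $S$ iterations of the queue rule with budget $4$, and then one iteration that refreshes every copy. Put $v=v^{S+1}=\mathcal Rv^S$ and $\delta=\delta_{S+1}$. Artificial actions make no refreshes, so by (4) the cost is $O(nS)$.

With the outcomes of the comparisons fixed, each value computed is a linear form in the rewards, the artificial rewards being regarded as separate variables. Let $y(t)$ be the coefficient vector of $v_t$. Then
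$$y(t)\ge0\quad\text{and}\quad By(t)=e_t .$$
Indeed, this holds for the initial values. A new value at $s$ is $r_a$ plus a combination, with weights $p_{at}$, of earlier values. By induction its coefficient vector is nonnegative and has image $(e_s-p_a)+p_a=e_s$.

We do not store these vectors. The coefficient vector of any one computed linear form can be recovered by a backward pass through the recorded operations, in time proportional to their number [1]. Note also that if $y\ge0$ and $r\cdot y>0$ for all large $M$, then $y$ vanishes on the artificial columns.

*Case 1: $v\ne v^S$.* Suppose $\delta$ were halting. Lemma 3.1 and (2) would give $v\le v_\delta$. Since $N_4(\delta)\le S$, Lemma 4.1 would then give $v^S=v_\delta\ge v\ge v^S$, a contradiction. So $G_\delta$ has a circuit $s_1,\dots,s_l,s_{l+1}=s_1$, which a graph search finds. Put $a_i=\delta^{s_i}$ and
$$\varepsilon_i=q_{a_i}(v)-v_{s_i}\ge0 .$$

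No $a_i$ is artificial, so each $s_i$ has changed. Choose $i$ so that the last change of $s_{i+1}$ is no earlier than that of $s_i$. The copy of $s_{i+1}$ that $a_i$ used in the last change of $s_i$ is then smaller than $v_{s_{i+1}}$. Hence $\varepsilon_i>0$.

Put $\lambda_1=1$ and $\lambda_{i+1}=\lambda_ip_{a_is_{i+1}}$. The coefficient vector of $\sum_{i=1}^l\lambda_i\varepsilon_i$ is
$$y=\sum_{i=1}^l\lambda_i\Bigl(e_{a_i}+\sum_tp_{a_it}\,y(t)-y(s_i)\Bigr).$$
Each term in parentheses is in the kernel of $B$, and $r\cdot y>0$. For $i<l$, the negative term $-\lambda_{i+1}y(s_{i+1})$ is cancelled by $\lambda_ip_{a_is_{i+1}}y(s_{i+1})$. The remaining negative term $-y(s_1)$ is offset by $\lambda_{l+1}y(s_1)$, because $\lambda_{l+1}\ge1$ by gainfreeness. So $y\ge0$. It therefore vanishes on the artificial columns and is a certificate for (D).

*Case 2: $v=v^S$, and $q_a(v)>0$ for some column $a$ without a head.* The coefficient vector of $q_a(v)$ is $y=e_a+\sum_tp_{at}y(t)$. It satisfies $y\ge0$, $By=0$ and $r\cdot y>0$, so it is again a certificate for (D).

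*Case 3: neither of the above.* Write $v=v'-Mv''$. This vector solves (D) for all large $M$, and one pass through the inequalities yields a suitable numerical $M$. The coefficient vector $y=\sum_tc_ty(t)$ of $c\cdot v$ satisfies $y\ge0$, $By=c$ and $r\cdot y=c\cdot v$. If $y$ vanishes on the artificial columns, it solves (P) and the objective values agree. Otherwise $c\cdot v''>0$. Since $v$ solves (D) for all large $M$, the vector $x=-v''$ satisfies $B^{\mathsf T}x\ge0$ on the original columns. It is thus a certificate for (P).

In Cases 1 and 2, it remains to settle (P). Repeat the procedure with the original rewards replaced by zero. System (D) is then solvable, so Case 3 occurs. Q.E.D.
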